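# Opinion Polls on Hypothetical Questions at the Bayes Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the answers to a poll cannot be verified, participants can be paid for agreeing with a peer, in inverse proportion to the published frequency of their answer. Jurca and Faltings showed that, under a condition on the common prior, this rule has an equilibrium whose published result converges to the true distribution of opinions. They gave no rate, and listed slow convergence as a drawback. We prove three results. First, equilibria that learn only from truthful rounds can have error of order $1/\sqrt{\log t}$ or more after $t$ rounds. Second, for every common prior under which all answers have positive frequency, the same rule has a mixed equilibrium whose result is within $O(t^{-2/3})$, in probability, of the Bayes estimate computed from all the true opinions. If the frequencies are bounded away from zero, its mean squared error exceeds the Bayes risk by $O(t^{-4/3})$, uniformly in the prior. Third, no reporting strategies, in equilibrium or not, improve this exponent uniformly over such priors and over time.

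## 1. INTRODUCTION

A poll on the effects of a policy that is never adopted cannot be scored against an outcome, so its reports have to be scored against each other. The peer prediction method [9] does this for a principal who knows the agents' beliefs. The Bayesian Truth Serum [11] dispenses with that knowledge, but asks every agent for a forecast as well as an answer.

Jurca and Faltings proposed a poll that needs neither, first for two answers [3] and then for any number [4]. They proved that no payment in their model is strictly truthful for every prior, and turned instead to *helpful* reporting. Agents push the published histogram towards their common belief, and are honest once the two are close. The main result of [4] (Theorems 3 and 4) is that such reporting is an equilibrium and makes the histogram converge. It assumes that each opinion is its own best predictor, and its argument draws information only from the honest rounds.

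The payment was later named the Peer Truth Serum. Faltings, Jurca and Radanovic [2] obtain asymptotic accuracy when priors are *informed*, meaning that their departures from the histogram point towards the truth. Radanovic and Faltings [12] give the strongest quantitative guarantee we know of. Their mechanism selects payments with a bandit algorithm, and after $n$ reports it is within $O(\log n/n)$ of the honest histogram in expectation. It requires different opinions to induce different beliefs, and a principal who knows a grid fine enough to contain a truthful payment. Its agents do not learn from earlier reports.

We keep the model and the payment of [4], drop the condition on the prior, and give the principal no knowledge. Our benchmark is more demanding than an honest poll. It is the estimate $B_t$ of a statistician who knows the prior and sees every true opinion of the first $t$ rounds. Let $R_t$ be the published result and $\omega$ the true distribution, whose entries are positive. Our main result (Theorem 4) constructs, for every common prior, a mixed equilibrium in which

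$$E\|R_t-\omega\|^2\le E\|B_t-\omega\|^2+C_\eta t^{-4/3}+4\Pr[\min_a\omega_a<2\eta]$$

for all $t\ge1$ and $\eta>0$, with $C_\eta$ independent of the prior. The first term is at most the error of an honest poll, which is of order $1/t$. Even for priors that approach the boundary of the simplex, $R_t\to\omega$ almost surely and $\|R_t-B_t\|=O(t^{-2/3})$ in probability.

Section 3 shows that learning from honest rounds alone cannot give such a result, and that the exponent $4/3$ is optimal. Section 4 supplies the missing ingredient. Every round has an equilibrium that conveys information, and that loses almost none when the histogram is near a concentrated belief, even if honesty is not an equilibrium.

For two answers, informative mixed equilibria of a single round appear in the classification of Kong, Schoenebeck and Ligett [6]. Our existence proof combines a potential function, as in [10], with a covering argument of the Knaster–Kuratowski–Mazurkiewicz type [5]. The balance between quadratic tracking error and linear correction cost that produces our exponent is familiar from stochastic control [1].

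## 2. THE SETTING

A question has a set $A$ of $N\ge2$ answers. Let $\Delta$ be the simplex of distributions on $A$, written as row vectors, and let $[a]$ be its vertex at $a$. Norms are Euclidean unless marked otherwise.

The population profile $\omega$ is drawn from a *prior*, which may be any probability distribution on the interior of $\Delta$. The prior is common knowledge among the agents and unknown to the principal. Given $\omega$, the opinions $o_i$ are independent with law $\omega$. In [4] the prior must also satisfy

$$\Pr[a\mid a]>\Pr[a\mid b]\qquad(a\ne b),\tag{1}$$

where $\Pr[a\mid b]$ is the probability that a peer holds opinion $a$ given that one holds $b$. We do not assume (1).

The poll starts from a vector $H_0$ of positive integer counts. In each round $s=0,1,\dots$, a new group of $M\ge2$ agents sees $H_0,\dots,H_s$. They report simultaneously, and their reports are added to form $H_{s+1}$. Put $n_s=\sum_aH_{s,a}$ and $R_s=H_s/n_s$. An agent who reports $a$ receives

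$$\tau(a,a^*,R_s)=\mathbf 1\{a=a^*\}/R_{s,a},$$

where $a^*$ is the report of another agent in her round.

A *strategy* is a stochastic matrix $\sigma$, where $\sigma_{ab}$ is the probability of reporting $b$ with opinion $a$. A *reporting plan* gives each agent a strategy for every history of earlier rounds. It is an *equilibrium* if the strategies of every round form a Bayesian Nash equilibrium under the updated common belief. Reports that have probability zero are ignored in updating.

Let $\mathcal F_t$ be generated by the reports of the first $t$ rounds. We write

$$p_t=E[\omega\mid\mathcal F_t],\qquad v_t=E[\|\omega-p_t\|^2\mid\mathcal F_t],\qquad e_t=\|R_t-p_t\|.$$

When the agents of each round use a common strategy, these quantities depend only on the published histograms. Let $B_t$ be the expectation of $\omega$ given all opinions of the first $t$ rounds.

Given $\omega$, opinions $o_i$ and reports $r_i$ have joint probability $\prod_i\omega_{o_i}\sigma^i_{o_ir_i}$, where the strategy $\sigma^i$ depends only on earlier reports. This has two consequences. First, given $\omega$ and the reports, the opinions are independent, and $o_i$ has law

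$$P^i_\omega(a\mid r_i)=\omega_a\sigma^i_{ar_i}/(\omega\sigma^i)_{r_i}.\tag{2}$$

Second, the reports add no information about $\omega$ to the opinions. Hence

$$E\|R_t-\omega\|^2=E\|B_t-\omega\|^2+E\|R_t-B_t\|^2.\tag{3}$$

The first term on the right is the *Bayes risk*. It is at most the error of the honest empirical distribution, and so at most $1/(Mt)$. We call the second term the *excess risk*.

## 3. LIMITS OF REPORTING

We first consider equilibria in which all information comes from truthful rounds. If two opinions induce nearly the same belief, honesty requires their counts to be in a nearly exact ratio. Integer counts may take a very long time to achieve this.

**Theorem 1.** *For $N=3$ there are a constant $c>0$ and a prior satisfying (1), with all $\omega_a\ge1/10$, such that the following holds. In every equilibrium in which each round is either truthful or has reports independent of the opinions,*

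$$\liminf_{t\to\infty}\Pr\big[\|R_t-\omega\|\ge c/\sqrt{\log t}\,\big]>0.$$

*Proof.* The uniform distribution on the three permutations of $(0.8,0.1,0.1)$ satisfies (1). Mix it with a small positive weight on the segment

$$\omega=\big((2-\sqrt2)x,\ (\sqrt2-1)x,\ 1-x\big),\qquad x\text{ uniform on }[1/4,3/4].$$

If the weight is small enough, (1) still holds. On the segment, $\omega_1/\omega_2=\sqrt2$.

Let the truthful rounds take their opinions successively from one sequence that is i.i.d. given $\omega$, and let the other rounds use independent coins. Let $\pi_k$ be the posterior weight of the three points after $k$ terms of the sequence. The relative entropy from any profile on the segment to any of these points is at least some $3\gamma>0$. So for $\omega$ on the segment, their likelihood ratios against $\omega$ are almost surely eventually below $e^{-2\gamma k}$. Throughout a small neighbourhood of $\omega$, the ratio is at least $e^{-\gamma k}$. Thus $\pi_k=O(e^{-\gamma k})$ almost surely on the segment.

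Suppose round $s$ is truthful and follows exactly $k$ truthful reports. The incentive constraints of opinions 1 and 2 give

$$\frac{E[\omega_1\omega_2\mid\mathcal F_s]}{E[\omega_2^2\mid\mathcal F_s]}\le\frac{H_{s,1}}{H_{s,2}}\le\frac{E[\omega_1^2\mid\mathcal F_s]}{E[\omega_1\omega_2\mid\mathcal F_s]}.$$

Both bounds are within $C\pi_k$ of $\sqrt2$. Since $|H_{s,1}^2-2H_{s,2}^2|\ge1$, this forces $C\pi_k\ge1/(2n_s^2)$.

Let $k$ be the least multiple of $M$ above $3\gamma^{-1}\log t$, and condition on the segment. With probability tending to one, $C\pi_k<1/(2n_t^2)$. Then $R_t$ coincides with an estimate that uses only the first $k$ opinions and the coins.

The number of these opinions different from 3 is binomial and is sufficient for $x$. Each of its $k+1$ values has probability $O(k^{-1/2})$, uniformly in $x$. Integrating over $x$, any such estimate is within $\varepsilon$ of $x$ with probability $O(\varepsilon\sqrt k)$. Taking $\varepsilon$ to be a small multiple of $k^{-1/2}$ proves the claim. ∎

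The second limit has nothing to do with incentives. The histogram fluctuates, and keeping it near $B_t$ requires biased reports. Biased reports in turn conceal opinions.

**Theorem 2.** *Fix $N$, $M$ and $H_0$. There is $c>0$ such that, for every large $T$, some prior with all $\omega_a\ge1/(2N)$ satisfies*

$$\max_{T\le t\le2T}E\|R_t-B_t\|^2\ge cT^{-4/3}$$

*for every reporting plan, whether or not it is an equilibrium.*

*Proof.* Take the Dirichlet prior with all parameters $\alpha=KT$, where the constant $K$ is chosen below. It gives the event $\min_a\omega_a<1/(2N)$ a probability exponentially small in $T$. Conditioning on the complement changes both $E\|R_t-\omega\|^2$ and the Bayes risk by exponentially small amounts. By (3), it therefore suffices to treat the Dirichlet prior itself.

Let $\delta^2$ be the maximum in the statement, and let $u$ be the uniform distribution on $A$. We have

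$$B_t=\frac{N\alpha u+\sum_i[o_i]}{N\alpha+Mt},\qquad E\|B_t-u\|^2\le E\|\omega-u\|^2\le\frac1\alpha.$$

Each opinion moves the posterior mean by a martingale increment of norm at most $1/\alpha$. Define the *bias* of agent $i$ as $\theta_i=\|u\sigma^i-u\|_1$.

Consider $w=\lfloor T^{2/3}\rfloor$ consecutive rounds starting at $s$, with $T\le s\le2T-w$. They contain $k=Mw$ agents. Summing over these agents, put $\Theta=\sum\theta_i$ and $W=\sum([r_i]-\omega\sigma^i)$. Then

$$\begin{aligned}W={}&n_{s+w}(R_{s+w}-B_{s+w})-n_s(R_s-B_s)+n_{s+w}(B_{s+w}-B_s)\\&+k(B_s-u)-\textstyle\sum(\omega-u)\sigma^i-\sum(u\sigma^i-u).\end{aligned}$$

Since $n_{2T}\le3MT$ for large $T$, and $k/\sqrt\alpha=o(\sqrt k)$,

$$E\|W\|\le6MT\delta+3M\sqrt k/K+o(\sqrt k)+E\Theta.\tag{4}$$

Given $\omega$, the vector $W$ is a sum of $k$ martingale differences of norm at most $\sqrt2$. So $E\|W\|^4$ is at most an absolute constant times $k^2$. Also $\|\omega\sigma^i\|^2\le\max_b(\omega\sigma^i)_b\le\frac12+\theta_i+\|\omega-u\|_1$. If $E\Theta\le\sqrt k$, it follows that

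$$E\|W\|^2=\sum E(1-\|\omega\sigma^i\|^2)\ge k/4,$$

and Hölder's inequality gives $E\|W\|\ge c_0\sqrt k$ for an absolute $c_0\in(0,1)$. Take $K=12M/c_0$. Whether or not $E\Theta\le\sqrt k$, we obtain from (4) that $6MT\delta+E\Theta\ge c_0\sqrt k/2$.

If $6MT\delta\ge c_0\sqrt k/4$, we are done. Otherwise $E\Theta\ge c_0\sqrt k/4$ in each of $\lfloor T/w\rfloor$ disjoint windows. The expected total bias in the first $2T$ rounds is then at least a constant times $T^{2/3}$.

Now $R_{2T}$ is a function of the reports. The conditional independence in (2) gives

$$\delta^2\ge(N\alpha+2MT)^{-2}\sum_iE\Big[1-\sum_aP^i_\omega(a\mid r_i)^2\Big].$$

Given $\omega$ and the earlier rounds, the $i$th bracket has expectation at least

$$\sum_b\Big(\sum_a\omega_a\sigma^i_{ab}-\max_a\omega_a\sigma^i_{ab}\Big)\ge\min_a\omega_a\sum_b\Big(\sum_a\sigma^i_{ab}-1\Big)_+=\frac{N\theta_i}2\min_a\omega_a.$$

This is at least $\theta_i/4$ outside an event of exponentially small probability. Hence $\delta^2\ge cT^{-2}T^{2/3}$. ∎

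## 4. INFORMATIVE REPORTING

Theorem 1 shows that a fast poll must also learn in rounds where honesty is not an equilibrium. We begin with a single round. Let the common belief have mean $p$ and variance $v=E\|\omega-p\|^2$. Let $R$ be the published result, and put $e=\|R-p\|$.

For a strategy $\sigma$ with no zero column, write

$$q=\omega\sigma,\qquad m=p\sigma,\qquad z_a=\omega_a/p_a,\qquad w_b=q_b/m_b.$$

Here $z_a$ is the likelihood ratio of opinion $a$, and $w_b$ is that of report $b$. We measure what the report conceals by

$$\ell(\omega)=\sum_{a,b}p_a\sigma_{ab}(z_a-w_b)^2=\sum_a\frac{\omega_a^2}{p_a}-\sum_b\frac{q_b^2}{m_b}.\tag{5}$$

**Definition 1.** A strategy $\sigma$ with no zero column is *informative* if it is a symmetric equilibrium of the round and, whenever all entries of $p$ and $R$ are at least $\kappa>0$:

1. $\|p\sigma-R\|\le2v/\kappa$;
2. $E\ell(\omega)\le4\kappa^{-4}v(e+v)$;
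3. observing one report lowers the variance $v$, in expectation, by at least $\kappa^{10}v^2/(16N)^2$.

To find such a strategy we follow gradient ascent on the expected payment. Under this process, an answer that is used too rarely disappears for good. A covering argument produces a starting point from which no answer disappears.

**Theorem 3.** *For every belief on the interior of $\Delta$ and every $R$ with positive entries, there is an informative strategy. If truthful reporting is an equilibrium of the round, it is informative.*

*Proof.* Define

$$\Phi(\sigma)=\sum_b\frac{Eq_b^2}{R_b}-1=\sum_b\frac{(m_b-R_b)^2+\operatorname{Var}q_b}{R_b},\qquad G_{ab}(\sigma)=\frac{E[\omega_aq_b]}{R_b}.$$

The first expression for $\Phi$ is convex in $\sigma$, with gradient $2G$. Against peers who use $\sigma$, an agent with opinion $a$ expects $G_{ab}/p_a$ from report $b$.

*Ascent.* Let $\Pi\sigma$ be the Euclidean projection of $\sigma+G(\sigma)$ onto the stochastic matrices. The map $\Pi$ is continuous, and its fixed points are exactly the symmetric equilibria. Convexity and the projection inequality give

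$$\Phi(\Pi\sigma)-\Phi(\sigma)\ge2\langle G,\Pi\sigma-\sigma\rangle\ge2\|\Pi\sigma-\sigma\|^2.$$

Since $\Phi$ is bounded, every limit point of the iterates $\Pi^k\sigma$ is an equilibrium at which $\Phi$ is at least $\Phi(\sigma)$.

Explicitly, $(\Pi\sigma)_{ab}=(\sigma_{ab}+G_{ab}-\lambda_a)_+$, where $\lambda_a$ makes the row sum equal to one. Thus $N\lambda_a\ge\sum_bG_{ab}\ge\sum_bR_bG_{ab}=p_a$. Put

$$\delta=\frac{\min_ap_a}{N(1+1/\min_bR_b)}.$$

If all entries of column $b$ are below $\delta$, then $G_{ab}\le\delta/R_b$ for every $a$. That column is then zero in all later iterates.

*Starting points.* For $y\in\Delta$, let $\beta=\min_ay_a/p_a$ and define the strategy

$$\gamma(y)_{ab}=\beta\mathbf 1\{a=b\}+y_b-\beta p_b.$$

Let $U_b$ be the set of $y$ for which some iterate $\Pi^k\gamma(y)$ has all entries of column $b$ below $\delta$. This set is open in $\Delta$ and contains the facet $\{y_b=0\}$. It does not contain $[b]$. No point lies in every $U_b$, because a stochastic matrix cannot have all columns zero.

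The sets $U_b$ do not cover $\Delta$. If they did, normalizing the vector $(\operatorname{dist}(y,\Delta\setminus U_b))_b$ would define a continuous map of $\Delta$ into itself. By Brouwer's theorem it would have a fixed point $y$. This point would lie in $U_b$ both when $y_b>0$ and when $y_b=0$, and hence in every $U_b$.

Choose $y$ outside all the $U_b$, and let $\sigma$ be a limit point of $\Pi^k\gamma(y)$. Then $\sigma$ is an equilibrium with no zero column, and $\Phi(\sigma)\ge\Phi(\gamma(y))$.

*Lower bounds on $\Phi$.* Put $J^*=\sum_a\operatorname{Var}(\omega_a)/p_a$ and $J'=\sum_a\operatorname{Var}(\omega_a)/R_a$. Both lie in $[v,v/\kappa]$, and $J'\ge J^*-ve/\kappa^2$. Let $d=\|y-R\|$. Since $\omega\gamma(y)=y+\beta(\omega-p)$, we have $\Phi(\sigma)\ge d^2+\beta^2J'$.

Now $\beta\ge1-(d+e)/\kappa$ and $\beta^2\ge2\beta-1$. Minimizing over $d$ gives the first inequality below:

$$\Phi(\sigma)\ge J^*-\frac{3ve}{\kappa^2}-\frac{v^2}{\kappa^4},\qquad\Phi(\sigma)\ge\frac{\kappa^2v}4.\tag{6}$$

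The second holds because $v\le1$, and either $d\ge\kappa/2$ or $\beta\ge\kappa/2$.

*Consequences of equilibrium.* Put $J_b=\operatorname{Var}(q_b)/m_b$ and $J=\sum_bJ_b$. By (5), $E\ell=J^*-J$, so $J\le v/\kappa$.

Since $\sum_bR_bG_{ab}=p_a$, every best response $b$ for opinion $a$ has $G_{ab}\ge p_a$. Multiplying by $\sigma_{ab}$ and summing over $a$ gives

$$Eq_b^2\ge m_bR_b,\qquad\text{that is,}\qquad R_b-m_b\le J_b.\tag{7}$$

Hence $\|m-R\|_1\le2J$, which proves property 1. Also $|m_b-R_b|\le J$ for each $b$. Substituting into the second expression for $\Phi$ yields

$$\Phi(\sigma)\le J+3J^2/\kappa\le4J/\kappa^2.$$

Together with (6), this proves property 2 and shows that $J\ge\kappa^4v/16$.

Finally, $q_b\le m_b/\kappa$, so $Eq_b^2\le m_b^2/\kappa$, and (7) gives $m_b\ge\kappa^2$. Moreover $\operatorname{Var}q_b\le\sqrt N\,\|\operatorname{Cov}(\omega,q_b)\|$. One report therefore lowers the expected variance by

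$$\sum_b\frac{\|\operatorname{Cov}(\omega,q_b)\|^2}{m_b}\ge\frac1N\sum_bm_bJ_b^2\ge\frac{\kappa^2J^2}{N^2},$$

which proves property 3.

If truthful reporting is an equilibrium, it satisfies (7), with $\ell=0$ and $J=J^*\ge v$. The three properties follow in the same way. ∎

### 4.1 An equilibrium of the poll

Informative rounds move the common belief towards $\omega$. By property 1, however, they leave the histogram with almost no drift. We therefore insert short phases of the corrective reporting introduced in [4].

**Definition 2.** Call answer $a$ *short* in round $s$ if $H_{s,a}+M\le n_sp_{s,a}$. For $j=0,1,\dots$, *block* $j$ consists of the rounds $j^3\le s<(j+1)^3$. The *informative plan* plays each block as follows.

1. It opens with *correction rounds*, which continue while some answer is short and fewer than $j^2$ rounds of the block have been played. In a correction round, everyone reports the short answer with the smallest count, with ties broken in a fixed order.
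2. The remaining rounds are *learning rounds*. In these, everyone uses the same informative strategy for the current belief and histogram. This strategy is the truthful one whenever that is an equilibrium.

**Theorem 4.** *For every prior on the interior of $\Delta$, the informative plan is an equilibrium. For every $\eta>0$ there is an event $\mathcal E_\eta$, of probability at least $1-2\Pr[\min_a\omega_a<2\eta]$, such that*

$$E\big[\|R_t-B_t\|^2\mathbf 1_{\mathcal E_\eta}\big]\le Ct^{-4/3}\qquad\text{for all }t\ge1,\tag{8}$$

*where $C$ depends only on $N,M,H_0,\eta$. Consequently:*

*(a) The excess risk is at most $Ct^{-4/3}+4\Pr[\min_a\omega_a<2\eta]$.*

*(b) Under the prior, $R_t\to\omega$ almost surely, and both $t^{2/3}\|R_t-B_t\|$ and $t^{1/2}\|R_t-\omega\|$ are bounded in probability.*

For priors with all $\omega_a\ge1/(2N)$, part (a) matches Theorem 2 up to a constant factor.

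### 4.2 Convergence

The idea of the proof is that a block near time $t$ lasts about $t^{2/3}$ rounds, during which the histogram and the belief separate by about $t^{-2/3}$. Closing this gap takes about $t^{1/3}$ rounds, so about $t^{2/3}$ rounds are spent on corrections by time $t$. The squared gap and the discarded opinions each cost $t^{-4/3}$, and the learning rounds cost less.

We first bound the cost of discarding opinions.

**Lemma 1.** *Let $\mathcal G$ be a σ-field that determines $n$ opinions which, given $\omega$, are i.i.d. with law $\omega$. Let $k$ be a bounded $\mathcal G$-measurable integer. Obtain $\mathcal G'$ by adding $k$ opinions which, given $\mathcal G$ and $\omega$, are i.i.d. with law $\omega$. Then, for every $\mathcal G$-measurable indicator $I$,*

$$E\big[I\,\|E[\omega\mid\mathcal G']-E[\omega\mid\mathcal G]\|^2\big]\le C_N\,(E[Ik^2])^{1/2}/n^2.$$

*Proof.* Let $h(x,y)=\|\sqrt x-\sqrt y\|$, so that $\|x-y\|\le2h(x,y)$. Let $x$ be the empirical distribution of the $n$ opinions.

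Reveal the new opinions one at a time. Under the current belief, the next one moves the mean by an increment with expected squared norm $\sum_a\|\operatorname{Cov}(\omega,\omega_a)\|^2/E\omega_a$. For an independent copy $\omega'$ under that belief,

$$\operatorname{Cov}(\omega,\omega_a)=\tfrac12E\Big[(\omega-\omega')\big(\sqrt{\omega_a}-\sqrt{\omega'_a}\big)\big(\sqrt{\omega_a}+\sqrt{\omega'_a}\big)\Big].$$

The last factor has second moment at most $4E\omega_a$. By Cauchy–Schwarz, the expected squared increment is at most

$$E[\|\omega-\omega'\|^2h^2(\omega,\omega')]\le4Eh^4(\omega,\omega')\le64Eh^4(\omega,x).$$

The increments are orthogonal, so the quantity in the lemma is at most $64E[Ik\,h^4(\omega,x)]$.

Relative entropy dominates $h^2$, so the Chernoff bound gives $\Pr[|\sqrt{x_a}-\sqrt{\omega_a}|\ge u\mid\omega]\le2e^{-nu^2}$. Hence $Eh^8(\omega,x)=O(n^{-4})$. A second application of Cauchy–Schwarz finishes the proof. ∎

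*Proof of Theorem 4.* An agent who deviates in a correction round is paid zero. Learning rounds are equilibria by Theorem 3. Thus the plan is an equilibrium.

Let $\zeta$ be the first time at which some entry of $p_t$ is below $\eta$, and put $\mathcal E_\eta=\{\zeta=\infty\}$. On $\{\zeta<\infty\}$, Markov's inequality gives $\Pr[\min_a\omega_a<2\eta\mid\mathcal F_\zeta]\ge1/2$. This proves the bound on the probability of $\mathcal E_\eta$. We may assume $\eta\le1/N$, since otherwise $\zeta=0$.

Put $I_t=\mathbf 1\{t<\zeta\}$, and let $L_t$ be $I_t$ times the indicator that round $t$ is a learning round. Both are $\mathcal F_t$-measurable. Let $s_j$ be the first learning round of block $j$. The belief does not change between times $j^3$ and $s_j$.

We write $\lesssim$ for inequality up to a factor depending only on $N,M,H_0,\eta$, and we shall prove

$$E[I_t\|R_t-B_t\|^2]\lesssim t^{-4/3}.$$

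Each estimate need only be checked for large $t$ or $j$. Corrections occupy less than a third of each block, so $[t/2,t)$ contains at least $t/4$ learning rounds for large $t$.

**Step 1: the histogram stays away from the boundary.** Suppose $t<\zeta$ and $H_{t,a}+M\le\eta n_t/2$. Then $a$ is short throughout $[t/2,t]$. Every block inside this interval has a correction phase of full length, which gives at least $t/10$ correction rounds. Each of them adds $M$ to a count that is at most $H_{t,a}$. Thus $t/10\le N(H_{t,a}/M+1)$.

It follows that there is a constant $\kappa\in(0,\eta]$ such that all entries of $p_t$ and $R_t$ are at least $\kappa$ whenever $t<\zeta$. We apply Definition 1 with this $\kappa$.

**Step 2: the variance falls.** Let $V_s=E[I_sv_s]$. Property 3 gives $V_{s+1}\le V_s-cE[L_sv_s^2]$ for a constant $c>0$. Rounds after the first $j^2$ of block $j$ are always learning rounds. For these, $V_{s+1}\le V_s-cV_s^2$, so $1/V_s$ increases by at least $c$. Put $D_j=E[I_{j^3}\|p_{(j+1)^3}-p_{j^3}\|^2]$. We obtain

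$$V_t\lesssim\frac1t,\qquad\sum_{s\ge t}E[L_sv_s^2]\lesssim\frac1t,\qquad\sum_{i\ge j}D_i\le V_{j^3}\lesssim j^{-3}.\tag{9}$$

The second bound follows by telescoping, and the third by orthogonality of martingale increments.

**Step 3: learning barely moves the histogram.** Let $\xi_j$ be the largest norm of a partial sum of the vectors $L_s(R_{s+1}-R_s)$ over block $j$. There are $O(j^2)$ terms, each of norm $O(j^{-3})$. By property 1, their conditional means have norm $O(j^{-3}L_sv_s)$.

By the Burkholder and Doob inequalities, the maximum of the martingale part has sixth moment $O(j^{-12})$. By Cauchy–Schwarz and (9), the sum of the norms of the conditional means has second moment $O(j^{-6}\cdot j^2\cdot j^{-3})=O(j^{-7})$. Hence

$$E\xi_j^2\lesssim j^{-4},\qquad\Pr[\xi_j>\kappa/(8j)]\lesssim j^{-5}.\tag{10}$$

For $s_j\le t\le(j+1)^3$ with $t<\zeta$, the triangle inequality gives

$$e_t\le e_{s_j}+\xi_j+\|p_t-p_{j^3}\|.\tag{11}$$

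**Step 4: corrections close the gap.** Work on $\{j^3<\zeta\}$. Put $x=p_{j^3}$ and $\psi(R)=\log\max_a(R_a/x_a)$. Then

$$\tfrac12\|R-x\|\le\psi(R)\le\min\{\|R-x\|/\eta,\ \log(1/\eta)\},$$

and $\psi$ is $(1/\kappa)$-Lipschitz on vectors whose entries are at least $\kappa$.

An answer reported during a correction phase ends up with a share no larger than its believed probability, and all other shares fall. So $\psi(R_s)$ does not increase during the phase of block $j$.

Also, with $Q=n_{j^3}\exp\psi(R_{j^3})\le n_{j^3}(1+e_{j^3}/\eta)$, we have $H_{s,a}\le\max(Q,n_s)x_a$ throughout that phase. Once $n_s\ge Q$, this forces $H_s=n_sx$, and no answer is short. Therefore

$$e_t\lesssim e_{j^3}\quad(j^3\le t\le s_j),\qquad s_j-j^3\lesssim1+j^3e_{j^3}.\tag{12}$$

Next we bound the gap that remains at time $s_j$. Let $j'=\lceil j/K\rceil$, where the constant $K$ is so large that $\sum_{j'<i\le j}1/(4i)>\log(1/\eta)$ for large $j$. By (10), outside an event of probability $O(j^{-4})$ we have $\xi_i\le\kappa/(8i)$ for all $j'\le i<j$. Assume this, and put $\psi_i=\psi(R_{s_i})$ and $u_i=\|p_{i^3}-x\|$.

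For $j'<i\le j$, the correction phase of block $i$ ends in one of two ways.

- No answer is short. Then $\|R_{s_i}-p_{i^3}\|\lesssim i^{-3}$.
- The phase has lasted $i^2$ rounds. Then each answer $a$ reported in it has share at most $p_{i^3,a}$, and each other share has been multiplied by at most $e^{-1/(2i)}$.

Since $\psi(R_{i^3})\le\psi_{i-1}+1/(4i)$, both cases give

$$\psi_i\le\max\{C(u_i+j^{-3}),\ \psi_{i-1}-1/(4i)\}.$$

Iterate this from $j'$ to $j$. By the choice of $K$, the term coming from $\psi_{j'}$ is negative. Since $u_j=0$, we get

$$e_{s_j}\le2\psi_j\le2Cj^{-3}+2\big(CU-1/(4j)\big)_+,\qquad U=\max_{j'\le i\le j}u_i.$$

To control $U$, define

$$\rho_t=\frac{\log t}{\sqrt t},\qquad Z_t=E\big[I_t(\|\omega-p_t\|-\rho_t)_+^2\big].$$

To *split* a vector $y$ at radius $\rho$ means to write $y=Y+Y'$, where $Y$ is its projection onto the ball of radius $\rho$. Then $\|Y'\|=(\|y\|-\rho)_+$.

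Let $t'=j'^3$ and split $\omega-p_{t'}$ at radius $\rho_{t'}$. Then $U\le2\rho_{t'}+2\sup_{s\ge t'}\|E[Y'\mid\mathcal F_s]\|$. As $\rho_{t'}=o(1/j)$, Doob's inequality yields

$$E[I_{j^3}e_{s_j}^2]\lesssim j^{-4}+Z_{j'^3}.\tag{13}$$

The exceptional event contributes only $O(j^{-4})$ here, because $e_{s_j}^2\le2$.

**Step 5: large errors of belief are rare.** Let $\ell_s$ be the function (5) for learning round $s$, and put

$$\Lambda_t=\sum_{t/2\le s<t}E[L_s\ell_s(\omega)].$$

For an agent $i$ in learning round $s$, consider the observable vector $P^i_{p_s}(\cdot\mid r_i)$, defined by (2) with $p_s$ in place of $\omega$. Given $\omega$ and $\mathcal F_s$, its $a$th entry has mean

$$\sum_bp_a\sigma_{ab}w_b=\omega_a-\sum_bp_a\sigma_{ab}(z_a-w_b),$$

in the notation of that round. By Cauchy–Schwarz, its bias as an estimate of $\omega$ has norm at most $\sqrt{\ell_s(\omega)}$.

Let $X$ be the average of these vectors over the learning rounds in $[t/2,t)$. On $\{t<\zeta\}$,

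$$\|X-\omega\|\le\frac4t\Big(\|W\|+\sum_{t/2\le s<t}L_s\sqrt{\ell_s(\omega)}\Big),$$

where, given $\omega$, the vector $W$ is a sum of at most $t$ bounded martingale differences. Azuma's inequality gives $\Pr[4\|W\|/t>\rho_t/2]\lesssim t^{-2}$.

Split $\omega-X=Y+Y'$ at radius $\rho_t/2$. By Cauchy–Schwarz, $E[I_t\|Y'\|^2]\lesssim t^{-2}+\Lambda_t/t$. Since $X$ is $\mathcal F_t$-measurable, we also have $\|\omega-p_t\|\le\rho_t+\|Y'-E[Y'\mid\mathcal F_t]\|$. Hence

$$Z_t\lesssim t^{-2}+\Lambda_t/t.\tag{14}$$

Conversely, suppose that $Z_t\lesssim t^{-\nu}$ for all $t$. Summing the square of (11), and using (9), (10) and (13), gives

$$\sum_{t/2\le s<t}E[L_se_s^2]\lesssim t^{-1/3}+t^{1-\nu}.$$

Property 2, Cauchy–Schwarz and (9) then give

$$\Lambda_t\lesssim\sum_{t/2\le s<t}E[L_s(v_se_s+v_s^2)]\lesssim t^{-2/3}+t^{-\nu/2}.$$

We may start with $\nu=1$, because $Z_t\le V_t$. Then (14) allows $\nu=3/2$, and a second application gives

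$$\Lambda_t\lesssim t^{-2/3},\qquad Z_t\lesssim t^{-5/3},\qquad E[I_{j^3}e_{s_j}^2]\lesssim j^{-4}.\tag{15}$$

**Step 6: learning rounds conceal little.** Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the true opinions in the learning rounds before $t$. Put $g_t=E[\omega\mid\mathcal G_t]$. Let $\mathcal K_t$ be the relative entropy of the law of $\omega$ given $\mathcal G_t$ with respect to its law given $\mathcal F_t$. Splitting $\omega-p_t$ at radius $\rho_t$, and applying Pinsker's inequality to the bounded part, gives

$$E[I_t\|g_t-p_t\|^2]\lesssim\rho_t^2E[I_t\mathcal K_t]+Z_t.\tag{16}$$

Given $\mathcal F_t$, the mean of $\mathcal K_t$ is the mutual information between $\omega$ and the added opinions. Mutual information is at most the mean relative entropy of their law given $\omega$ with respect to any fixed reference law (see, for example, [7]). Their law given $\omega$ is the product of the laws (2). So, for any $\mathcal F_t$-measurable distributions $Q_i$ on $A$,

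$$E[I_t\mathcal K_t]\le E\Big[I_t\sum_i\mathrm{KL}\big(P^i_\omega(\cdot\mid r_i)\,\|\,Q_i\big)\Big],$$

where $i$ runs over the agents of the learning rounds before $t$.

For an agent in a round $s\ge t^{3/5}$, take $Q_i=P^i_{p_s}(\cdot\mid r_i)$. Bound $I_t$ by $I_s$, and average over $r_i$ given $\omega$ and $\mathcal F_s$. Relative entropy is at most the $\chi^2$ divergence, so this average is at most

$$\sum_b\frac1{w_b}\sum_ap_a\sigma_{ab}(z_a-w_b)^2.$$

When $\|\omega-p_s\|\le\eta/2$, every $w_b$ is at least $1/2$, and this is at most $2\ell_s(\omega)$. For every $\omega$, the chain rule bounds the same average by $\mathrm{KL}(\omega\|p_s)\le\log(1/\eta)$. The agent therefore contributes $O(E[L_s\ell_s]+Z_s)$. By (15), summed over dyadic intervals, all such agents together contribute $O(t^{-2/5})$.

For an agent in a round $s<t^{3/5}$, take

$$Q_i(a)=(1-1/t)P^i_{p_t}(a\mid r_i)+1/(Nt).$$

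The relative entropy is always at most $\log(Nt)$. If $t<\zeta$ and $\|\omega-p_t\|\le\eta/2$, the $\chi^2$ bound shows that it is at most $2/t+16\|\omega-p_t\|^2/\eta^2$. On $\{t<\zeta\}$ it is thus $O(1/t+\|\omega-p_t\|^2\log t)$ in either case. By (9), these agents together contribute $O(t^{-2/5}\log t)$.

Substituting into (16),

$$E[I_t\|g_t-p_t\|^2]\lesssim t^{-7/5}\log^3t\lesssim t^{-4/3}.\tag{17}$$

**Step 7: corrections discard few opinions.** By (10), (11) and (15), $E[I_{j^3}e_{j^3}^2]\lesssim j^{-4}+D_{j-1}$. Let $S_t$ be the number of correction rounds before $t$. Then (12) and Minkowski's inequality give

$$(E[I_tS_t^2])^{1/2}\lesssim\sum_{1\le j\le t^{1/3}}\big(j+j^3\sqrt{D_{j-1}}\big)\lesssim t^{2/3}.$$

For the last inequality, (9) and Cauchy–Schwarz show that the terms with $k\le j<2k$ sum to $O(k^2)$.

Apply Lemma 1 to $\mathcal G_t$, adding the $MS_t$ opinions of the correction rounds. By (2), these are i.i.d. with law $\omega$ given $\mathcal G_t$ and $\omega$. For the $n$ known opinions, take the first $\lfloor t/4\rfloor$ opinions of learning rounds. They are i.i.d. given $\omega$, because the type of a round is decided before its opinions are drawn. We obtain $E[I_t\|B_t-g_t\|^2]\lesssim t^{-4/3}$. With (17), this gives

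$$E[I_t\|B_t-p_t\|^2]\lesssim t^{-4/3}.\tag{18}$$

**Step 8: conclusion.** Let $j^3\le t\le(j+1)^3$. Lemma 1 gives $E\|B_t-B_{j^3}\|^2\lesssim j^{-4}$. Using (18) at both times, we get $E[I_t\|p_t-p_{j^3}\|^2]\lesssim j^{-4}$. Then (10), (11) and (15) give

$$E[I_t\mathbf 1\{t\ge s_j\}e_t^2]\lesssim j^{-4}.$$

Applied at the end of the preceding block, this bound says that $E[I_{j^3}e_{j^3}^2]\lesssim j^{-4}$. By (12), it therefore also covers the event $\{t<s_j\}$. Thus $E[I_te_t^2]\lesssim t^{-4/3}$ for every $t$. Together with (18), this proves (8).

Part (a) follows because $\|R_t-B_t\|^2\le2$.

For part (b), the bounds (8) are summable, so $R_t-B_t\to0$ almost surely on $\mathcal E_\eta$. Also $B_t\to\omega$ almost surely, by martingale convergence and the law of large numbers. Since $\omega$ lies in the interior of $\Delta$, we have $\Pr[\mathcal E_\eta]\to1$ as $\eta\to0$, and the plan does not depend on $\eta$. This proves almost sure convergence. The two bounds in probability follow from (8), the inequality $E\|B_t-\omega\|^2\le1/(Mt)$, and Markov's inequality. ∎

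## 5. NUMERICAL EXAMPLE

Take the Dirichlet prior with parameters $(2,2,1)$ on the answers $a,b,c$, as in [4]. The three opinions lead to the following beliefs about a peer's opinion:

$$a:\ (3,2,1)/6,\qquad b:\ (2,3,1)/6,\qquad c:\ (2,2,2)/6.$$

Let $H_0=(1,1,2)$, so that matches on $a,b,c$ pay $4,4,2$. Honesty is not an equilibrium. Against honest peers, an agent with opinion $c$ expects $2/3$ for reporting $c$ and $4/3$ for reporting $a$.

Suppose instead that agents with opinion $c$ are honest, while the others are honest with probability $6/11$ and otherwise report $c$. The expected payments are:

| Opinion | Report $a$ | Report $b$ | Report $c$ |
|---|---|---|---|
| $a$ | 12/11 | 8/11 | 12/11 |
| $b$ | 8/11 | 12/11 | 12/11 |
| $c$ | 8/11 | 8/11 | 14/11 |

This is an equilibrium that uses all three answers. A report of $a$ or $b$ reveals the agent's opinion exactly. A report of $c$ moves the public mean from $(2,2,1)/5$ to $(12,12,7)/31$. Later agents thus learn from a round in which honest reporting could not have been sustained.

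## 6. DISCUSSION

Like the result of [4], Theorem 4 concerns one equilibrium among many. Uninformative equilibria remain, and agents who collude can earn more.

Our learning rounds may also use mixed strategies, so they need not be strict, whereas the guarantees in [2] and [12] are formulated for strict equilibria. They need not be helpful in the sense of [4] either, and we do not bound the number of false reports. Theorem 1 shows that some informative misreporting is unavoidable if this payment is to give a polynomial rate for all priors.

The principal's task is unchanged, but the agents must update their beliefs on the whole published history and coordinate on a strategy in each round. The proof of Theorem 3 uses a fixed point theorem and does not provide an efficient algorithm.

The uniform bound on the excess risk is useful when the prior puts little weight near the boundary of the simplex. For a general prior we obtain the same rate in probability. The lower bound concerns a poll that must be accurate at all times, as a continuously published poll should be. It does not exclude a smaller excess risk at a single closing time announced in advance. Finally, we have considered a single question. With many similar questions, the principal can instead estimate a suitable payment from the reports [8].

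## 7. CONCLUSION

Slow convergence is not forced by the payment rule of Jurca and Faltings. For any common prior under which all answers have positive frequency, the rule has an equilibrium whose raw histogram follows the Bayes estimate based on the true opinions. For priors bounded away from the boundary, the worst-case excess risk over time is of order $t^{-4/3}$. Agents who ignored their payments and cooperated to make the histogram accurate could improve this only by a constant factor.
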